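# A bandwidth threshold for consistent crossvalidation in the single-index model

Claude

*Autonomous unpublished manuscript*

## Summary

In linear regression, leave-$m$-out crossvalidation selects variables consistently only if almost all the data are held out. We ask whether, in the single-index model, a small bandwidth can replace a small training set. We consider a fixed number of covariates with a smooth, compactly supported density, a smooth link and homoscedastic sub-Gaussian errors. The index globally minimizes a kernel least squares criterion, with a nonrandom bandwidth $h$ between $n^{-1/2+\eta}$ and $n^{-1/4-\eta}$ for some $\eta>0$. When some covariate is redundant and $m/n\to c\in(0,1)$, we prove that crossvalidation is consistent if and only if $h=o(n^{-2/5})$, whatever the value of $c$ and the number of splits. Below this threshold, crossvalidation imposes a penalty proportional to the square root of the number of free index parameters, with an explicit constant, and the proportion held out may even tend slowly to zero.

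*Some key words*: Consistency; Crossvalidation; Random field; Single-index model; Undersmoothing; Variable selection.

## 1. Introduction

Let the response $Y$ and the covariate vector $X\in R^p$ satisfy
$$Y=g(U)+\varepsilon,\qquad U=X^\top\theta^0,\qquad E(\varepsilon\mid X)=0,\tag{1}$$
where neither the link $g$ nor the unit vector $\theta^0$ is known. We wish to find the nonzero components of $\theta^0$ from $n$ independent observations.

For linear models, leave-$m$-out crossvalidation overfits unless $m/n\to1$ (Shao, 1993; Zhang, 1993). For nonparametric models, $m=1$ can suffice (Cheng & Tong, 1992; Yao & Tong, 1994). Kong & Xia (2007) studied the intermediate model (1), taking $h\propto n^{-1/5}$ and varying $m$. They observed that small training sets are a serious handicap when a link must be estimated. This led them to separated crossvalidation, which gives a doubtful covariate its own nonparametric coordinate and so raises the cost of keeping it. Their argument invites a different question. Can that cost be raised within model (1), merely by smoothing less?

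The available theory does not settle this. Yang (2007) proved consistency at a fixed splitting ratio for nonparametric procedures whose losses differ by a factor bounded away from one; see also Wager (2020). Two correct single-index models with a common bandwidth have the same leading loss, so that condition fails. Other approaches change the selection rule, by adding a penalty (Liang et al., 2010) or a test (Lei, 2020). The small-bandwidth theory of Cattaneo et al. (2014) treats an average derivative estimator that has a closed form, and involves no search over directions.

Under the conditions in the Appendix, which require continuous covariates and $n^{-1/2+\eta}\le h\le n^{-1/4-\eta}$, we answer the question for the estimator of Ichimura (1993) and Härdle et al. (1993). At any fixed splitting ratio, crossvalidation removes redundant covariates with probability tending to one exactly when $nh^{5/2}\to0$. In particular, undersmoothing makes ordinary ten-fold crossvalidation consistent.

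## 2. Candidate models and parameter estimation

For nonempty $\alpha\subseteq\{1,\ldots,p\}$, let $d_\alpha$ be its size and $\Theta_\alpha$ the set of unit vectors vanishing outside $\alpha$. Let $\alpha_0$ be the support of $\theta^0$. A method is consistent if it selects $\alpha_0$ with probability tending to one.

Split the sample into a test set $S$ of size $m$ and a training set $T$ of size $k=n-m$. Put $z_{ij}=\theta^\top(X_i-X_j)/h$ and, for $i=1,\ldots,n$,
$$\hat g_i(\theta)=\sum_{j\in T\setminus\{i\}}\omega_{ij}Y_j,\qquad \omega_{ij}=K(z_{ij})\Big/\sum_{l\in T\setminus\{i\}}K(z_{il}).\tag{2}$$
Local linear weights may be used instead, for $i\in S$, for $i\in T$, or for both. A fitted value that is undefined or exceeds $n$ in modulus is replaced by zero. The estimator $\hat\theta_\alpha$ is a global minimizer over $\Theta_\alpha$ of
$$\sum_{i\in T}w_i\{Y_i-\hat g_i(\theta)\}^2,\tag{3}$$
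where $w_i=w(X_i)$ is a trimming weight. Ties and nonexistence are resolved by any fixed measurable rule based on the training data.

Let $\mathcal R$ be a nonempty collection of test sets of size $m$, chosen independently of the data. We select the model that minimizes
$$\mathrm{CV}_\alpha=\frac1{m|\mathcal R|}\sum_{S\in\mathcal R}\sum_{i\in S}w_i\{Y_i-\hat g_i(\hat\theta_\alpha)\}^2,\tag{4}$$
with the index and link refitted for each split. This covers exhaustive, Monte Carlo, multifold and single-split crossvalidation. Write $\mathrm{CV}^0$ for (4) with $\theta^0$ in place of $\hat\theta_\alpha$, and put
$$\lambda=nh^{5/2}.$$

## 3. Crossvalidation above the threshold

**Theorem 1.** *Under Assumptions A1–A5 in the Appendix, let $m/n\to c\in(0,1)$ and $\liminf\lambda>0$. Then, for every $\alpha\supsetneq\alpha_0$,*
$$\liminf_{n\to\infty}\mathrm{pr}(\mathrm{CV}_\alpha<\mathrm{CV}_{\alpha_0})>0 .$$

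Once $h=o(n^{-1/3})$, a quadratic form in the errors dominates the usual linear term in the gradient of (3), as in Cattaneo et al. (2014). Theorem 1 shows that this change is not enough to produce consistency.

Nothing special happens at $c=2/3$, although Theorem 1 of Kong & Xia (2007) asserts consistency for $c\in[2/3,1)$ when $h\propto n^{-1/5}$. That bandwidth is outside our range, but the discrepancy can be traced to a sign. Their expansion (A1) contains $E(X\mid U)-X$, where least squares gives $X-E(X\mid U)$. Correcting this reverses their cross-term $T_1$. Their limit (A2) then becomes $\sigma^2\{-\chi^2(d_\alpha-1)+(2-c)(d_\alpha-1)/(1-c)\}$, which has the form found in linear regression by Zhang (1993). We do not use their theorem.

## 4. Variable selection by undersmoothing

Let $\bar K=K*K$ and $\bar w(u)=E\{w(X)\mid U=u\}$. Put $J_1=\int\bar w(u)^2du$ and $J_2=\int\mathrm{var}\{w(X)\mid U=u\}du$, and define
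$$\tau^2=2\sigma^4\Big\{J_1\int(2K-\bar K)^2+2J_2\int K^2\Big\},\qquad \gamma=2\sigma^4J_1\int\bar K(2K-\bar K),$$
where $\sigma^2=\mathrm{var}(\varepsilon)$. Both constants are positive. Indeed, convolutions of symmetric unimodal densities are symmetric and unimodal, so $\int\bar K^2=\int K\,(K*\bar K)\le(K*\bar K)(0)=\int K\bar K$. When $\lambda\to0$, write $\ell=\log(1/\lambda)$.

**Theorem 2.** *Under Assumptions A1–A5, let $\lambda\to0$, $\limsup m/n<1$ and $m\ell/n\to\infty$. Then, for every $\alpha\supseteq\alpha_0$,*
$$\frac{kh^{1/2}}{\ell^{1/2}}(\mathrm{CV}_\alpha-\mathrm{CV}^0)\to\frac\gamma\tau(d_\alpha-1)^{1/2}\tag{5}$$
*in probability. For every other $\alpha$, $\mathrm{CV}_\alpha-\mathrm{CV}^0$ converges in probability to a positive constant. Hence crossvalidation is consistent.*

**Corollary 1.** *Under Assumptions A1–A5, let $d_{\alpha_0}<p$ and $m/n\to c\in(0,1)$. Then crossvalidation is consistent if and only if $h=o(n^{-2/5})$.*

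The corollary follows from Theorem 2 and from Theorem 1 applied along subsequences.

The threshold has a simple informal explanation. Criterion (3) is a parabola of size $n|\theta-\theta^0|^2$ plus a random field of height $h^{-1/2}$ and correlation length $h$. The field competes with the parabola over a radius $h\lambda^{-1/2}$. When $\lambda\to0$, model $\alpha$ therefore searches about $\lambda^{-(d_\alpha-1)/2}$ nearly independent directions. It chooses one along which the noise resembles a signal, and the resulting fit predicts badly. The square root in (5) comes from the maximum of that many normal variables.

Maxima of random fields have long been used to assess spurious projections (Johansen & Johnstone, 1990; Sun, 1991). The inequality $\gamma>0$ is a relative of the negative association between crossvalidated and loss-minimizing bandwidths studied by Hall & Johnstone (1992).

If $h=n^{-a}$ with $2/5<a<1/2$, Theorem 2 allows the proportion held out to vanish at any rate slower than $1/\log n$. The next result shows two limits on further economy.

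**Theorem 3.** *Under Assumptions A1–A5, let $\lambda\to0$.*

(i) *If $|\mathcal R|=1$ and $m\ell/n$ has a finite positive limit, then the conclusion of Theorem 1 holds.*

(ii) *If models are compared by the minimum of (3) with $T=\{1,\ldots,n\}$, then the full model is selected with probability tending to one.*

## 5. Comparison with separated crossvalidation

By expansions (A3) and (A5) of Kong & Xia (2007), separated crossvalidation charges an amount of order $n^{-2/3}$ for a redundant continuous covariate. The charge in (5) is of order $\ell^{1/2}/(nh^{1/2})$. This is $o(n^{-3/4})$ throughout our range, and it can exceed $n^{-4/5}$ by an arbitrarily slowly growing factor. Undersmoothing thus achieves consistency with a much smaller charge and with univariate smoothing alone. The selected model can be refitted with a conventional bandwidth.

These conclusions are asymptotic, and we make no claim about finite samples. The factor $\ell^{1/2}$ grows slowly, and the global minimization of (3) is expensive. We have not treated discrete covariates, nor determined whether $m\ell/n\to\infty$ is necessary when many splits are averaged.

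## Appendix

### *Assumptions and proofs*

*Assumption A1.* The dimension $p$ is fixed. The density $f_X$ of $X$ has compact support. Both $f_X$ and $g$ are three times continuously differentiable everywhere.

*Assumption A2.* The weight $w\ge0$ is Lipschitz, its support is a compact subset of $\{f_X>0\}$, and $w(x)g'(x^\top\theta^0)\ne0$ for some $x$.

*Assumption A3.* The kernel $K$ is an infinitely differentiable symmetric density with support $[-1,1]$, nonincreasing on $[0,1]$.

*Assumption A4.* Almost surely, $E(\varepsilon^2\mid X)=\sigma^2>0$ and $E\{\exp(\varepsilon^2/C)\mid X\}\le2$ for some constant $C$.

*Assumption A5.* All fits use the same nonrandom $h$, with $n^{-1/2+\eta}\le h\le n^{-1/4-\eta}$ for some $\eta>0$.

Fits are unchanged when $\theta$ changes sign, so we write
$$\theta=(1-|b|^2)^{1/2}\theta^0+b,\qquad b\perp\theta^0,\qquad t=b/h.$$
For $\alpha\supseteq\alpha_0$, let $V_\alpha$ be the space of vectors that are orthogonal to $\theta^0$ and vanish outside $\alpha$. Its dimension is $d_\alpha-1$.

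Let $f_\theta$ be the density of $\theta^\top X$, $f=f_{\theta^0}$ and $g_\theta(u)=E(Y\mid\theta^\top X=u)$. For $x$ in the support of $w$, $f_\theta(\theta^\top x)$ is bounded away from zero, and it and $g_\theta(\theta^\top x)$ have bounded second derivatives. Put
$$\nu(x)=g'(x^\top\theta^0)\{x-E(X\mid U=x^\top\theta^0)\},\qquad \bar\nu(u)=E\{w(X)\nu(X)\mid U=u\},$$
$$W=E\{w(X)\nu(X)\nu(X)^\top\},\qquad D(\theta)=E[w(X)\{g(U)-g_\theta(\theta^\top X)\}^2].$$
Taylor expansion gives $g_\theta(\theta^\top x)=g(x^\top\theta^0)+b^\top\nu(x)+O(|b|^2)$.

Near the point in Assumption A2, $b^\top\nu$ has a nonzero derivative in the direction $b$ whenever $0\ne b\perp\theta^0$. Thus $W$ is positive definite on the orthogonal complement of $\theta^0$. Comparing gradients at the same point shows that $D(\theta)=0$ only if $\theta=\pm\theta^0$. By compactness, $D(\theta)\ge|b|^2/C$.

An event is called overwhelming if its complement has probability $O(n^{-j})$ for every $j$. The symbol $\tilde O$ denotes a bound, up to a power of $\log n$, that holds on such an event uniformly in $\theta$ and in the observation indices. Uniformity always follows from a union bound on a grid of polynomial size, since the functions involved have polynomially bounded derivatives; for counts of points in kernel windows, enlarge the windows slightly. The subscript $X$ denotes conditioning on the design. We assume that $k\asymp n$ and $m\ge n/\log^2n$. Statements involving only $T$ also hold for $k=n$.

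We use the Hanson–Wright inequality (Rudelson & Vershynin, 2013). If $e$ has independent, centred, uniformly sub-Gaussian entries, then
$$\mathrm{pr}\{|e^\top Me-E(e^\top Me)|>z\}\le2\exp\{-C^{-1}\min(z^2/\|M\|_F^2,\ z/\|M\|)\},$$
where $\|M\|_F$ and $\|M\|$ are the Frobenius and operator norms. We also use the elementary inequality
$$\sup_{\mathcal C}|\psi|\le\sum_{\mathcal J\subseteq\{1,\ldots,q\}}\int_{\mathcal C}|\partial_{\mathcal J}\psi|\tag{A1}$$
for smooth $\psi$ on a unit cube $\mathcal C\subset R^q$, where $\partial_{\mathcal J}$ differentiates once in each coordinate in $\mathcal J$.

For $I=S$ or $T$, define
$$L_I(\theta)=\frac k{|I|}\sum_{i\in I}w_i[\{Y_i-\hat g_i(\theta)\}^2-\varepsilon_i^2],\qquad \xi_I=\frac k{|I|}\sum_{i\in I}w_i\nu(X_i)\varepsilon_i-\sum_{j\in T}\bar\nu(U_j)\varepsilon_j,$$
$$A_I(t)=\frac1{|I|h^{1/2}}\sum_{i\in I}\sum_{j\in T\setminus\{i\}}\frac{w_iK(z_{ij})}{f(U_i)}\varepsilon_i\varepsilon_j,\qquad B(t)=\frac1{kh^{1/2}}\sum_{i\in T}\sum_{j\in T\setminus\{i\}}\frac{\bar w(U_i)\bar K(z_{ij})}{f(U_i)}\varepsilon_i\varepsilon_j,$$
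and $Z_I=B-2A_I$.

**Lemma 1.** *There are $\kappa>0$ and an overwhelming event on which $\sup_\theta|L_I(\theta)/k-D(\theta)|\le n^{-1/4}$ and, uniformly for $|b|\le n^{-1/9}$,*
$$\begin{aligned}L_I(\theta)-L_I(\theta^0)={}&kb^\top Wb-2b^\top\xi_I+h^{-1/2}\{Z_I(t)-Z_I(0)\}\\&+O(n^{-\kappa})\{1+n|b|^2+h^{-1/2}\min(1,|t|)\}.\end{aligned}\tag{A2}$$

*Proof.* The value of $\kappa$ may decrease during the proof. Let $\delta=h+(nh)^{-1/2}$. By Assumption A5, each of $n^{1/4}\delta$, $n^{1/2}h\delta$ and $h^{-1/2}\delta$ is $O(n^{-\kappa})$. For either smoother and $w_i>0$, Bernstein's inequality gives
$$\omega_{ij}=\frac{K(z_{ij})\{1+\tilde O(\delta)\}}{khf_\theta(\theta^\top X_i)},\qquad \sum_j\omega_{ij}g(U_j)=g_\theta(\theta^\top X_i)+\tilde O\{(h+|b|)\delta\}.\tag{A3}$$
For the second relation, consider $(kh)^{-1}\sum_jz_{ij}^rK(z_{ij})\{g(U_j)-g_\theta(\theta^\top X_i)\}$. The difference in braces is $O(h+|b|)$ within the window. The mean given $X_i$ is $O(h^2)$ for $r=0$ and $O(h)$ for $r=1$. The case $r=1$ enters only the local linear fit, where its coefficient is $\tilde O(\delta)$.

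Put $r_i=g(U_i)-\sum_j\omega_{ij}g(U_j)$ and $e_i=\sum_j\omega_{ij}\varepsilon_j=\tilde O(\delta)$. Then
$$L_I(\theta)=\frac k{|I|}\sum_{i\in I}w_i\{r_i^2+2r_i(\varepsilon_i-e_i)+(e_i^2-2\varepsilon_ie_i)\}.\tag{A4}$$
Together with (A3), this gives $L_I/k-D=\tilde O(\delta)$, proving the first assertion.

Now let $|b|\le n^{-1/9}$, so that $r_i=-b^\top\nu(X_i)+\tilde O\{n^{-\kappa}(n^{-1/2}+|b|)\}$. The first term of (A4) is $kb^\top Wb+\tilde O\{n^{-\kappa}(1+n|b|^2)\}$.

For the second term, (A3) and Bernstein's inequality give
$$\frac k{|I|}\sum_{i\in I}w_i|\omega_{ij}|\le C,\qquad\frac k{|I|}\sum_{i\in I}w_i\nu(X_i)\omega_{ij}=\bar\nu(U_j)+\tilde O(\delta+|b|).$$
Here we used the fact that $E\{w(X)\nu(X)\mid\theta^\top X=u\}$ is Lipschitz in $(u,\theta)$. The second term is therefore a linear form in the errors whose coefficients differ from those of $-2b^\top\xi_I$ by $\tilde O\{n^{-\kappa}(n^{-1/2}+|b|)\}$. The two forms differ by $\tilde O\{n^{-\kappa}(1+n^{1/2}|b|)\}$.

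Call the third term $Q(t)$. By (A3),
$$E_XQ(t)=h^{-1}\{H+O(|b|)+\tilde O(\delta)\},\qquad H=\frac{\sigma^2\int K^2}{|I|}\sum_{i\in I}\frac{w_i}{f(U_i)}.$$
Also,
$$\frac k{|I|}\sum_{i\in I}w_i\omega_{ij}\omega_{il}=\frac1{kh}\Big\{\frac{\bar w(U_j)}{f(U_j)}\bar K(z_{jl})+\tilde O(\delta+|b|)1(|z_{jl}|\le2)\Big\}.$$
Every window contains $O(nh)$ observations. Hence the matrix of the quadratic form $h^{1/2}Q-Z_I$, including its diagonal, has Frobenius norm $\tilde O(\delta+|b|)$. By the Hanson–Wright inequality, the function $\Delta(t)=h^{1/2}Q(t)-Z_I(t)-h^{-1/2}H$ satisfies
$$|\Delta(t)|\le n^{-\kappa}+Ch^{-1/2}|b|$$
on an overwhelming event. Since $|b|/h\le n^{-\eta}(1+n|b|^2)$, this proves (A2) for $|t|\ge1$.

On $|t|\le2$ we have $\Delta=O(n^{-\kappa})$. Every $t$-derivative of $z_{ij}$ is bounded, so for each fixed $r$ we also have the crude bound $|\nabla^r\Delta|\le C_rn^2$. Apply the Landau–Kolmogorov inequality
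$$\|\nabla\Delta\|_\infty\le C_r\big(\|\Delta\|_\infty+\|\Delta\|_\infty^{1-1/r}\|\nabla^r\Delta\|_\infty^{1/r}\big)$$
on this ball. For large $r$ it gives $\nabla\Delta=O(n^{-\kappa/2})$, which proves (A2) for $|t|\le1$. $\square$

Two consequences will be used throughout. First, if $\alpha\supseteq\alpha_0$, then $D(\hat\theta_\alpha)\le2n^{-1/4}$ on an overwhelming event, so (A2) applies at $\hat\theta_\alpha$. Secondly, fitted values are bounded by $n$, so complements of overwhelming events contribute negligibly to expectations of $L_S$. Since $k(\mathrm{CV}_\alpha-\mathrm{CV}^0)$ is the average over splits of $L_S(\hat\theta_\alpha)-L_S(\theta^0)$, it suffices to approximate this difference in $L_1$, on an overwhelming event, by a quantity that does not depend on the split.

Call $F=\sum_il_i\varepsilon_i+\sum_{i\ne j}M_{ij}\varepsilon_i\varepsilon_j$ a *regular form* if its coefficients depend only on the design, $M$ is symmetric with zero diagonal, and
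$$|l_i|\le Cn^{-1/2},\qquad|M_{ij}|\le C/(nh^{1/2}),\qquad\sum_j|M_{ij}|\le Ch^{1/2}.$$
These conditions imply that $\sum_jM_{ij}^2\le C^2/n$, $\|M\|_F\le C$ and $\|M\|\le Ch^{1/2}$.

**Lemma 2.** *For fixed $C$, uniformly over regular forms and $|s|\le C(\log n)^{1/2}$,*
$$\log E_Xe^{sF}=s^2\mathrm{var}_X(F)/2+o(1).$$

*Proof.* For normal errors the left side equals
$$-\tfrac12\log\det(I_n-2s\sigma^2M)+\tfrac12s^2\sigma^2l^\top(I_n-2s\sigma^2M)^{-1}l,$$
and the assertion holds with error $O(|s|^3h^{1/2})$.

In general, replace the errors by normal ones successively, following Lindeberg's method for multilinear forms (Rotar', 1979). At every stage $E_Xe^{sF}\ge1$ by Jensen's inequality, and $E_Xe^{2sF}$ is bounded by a power of $n$ by the Hanson–Wright inequality. At step $i$, write $sF=F_1+\varepsilon_iF_2$, where $F_1$ and $F_2$ do not involve $\varepsilon_i$. The event $|F_2|\le n^{-2/5}$ is overwhelming, and its complement is negligible by the Cauchy–Schwarz inequality. On this event the replacement multiplies $E_X(e^{\varepsilon_iF_2}\mid F_1,F_2)$ by $1+O(n^{-6/5})$, because the first two moments agree. The $n$ steps together give a factor $1+O(n^{-1/5})$. $\square$

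**Lemma 3.** *The following hold on an overwhelming set of designs, uniformly for $|t|,|t'|\le2n^{-1/9}/h$. The forms $A_T(t)$ and $B(t)$, and their derivatives up to any fixed order, are regular. If $m\asymp n$, so are $A_S(t)$, its derivatives and the components of $n^{-1/2}\xi_I$. For fixed $y$,*
$$\mathrm{var}_X\{yB(t)-Z_T(t)\}\to\tau_y^2:=\tau^2+2y\gamma+2y^2\sigma^4J_1\int\bar K^2,\tag{A5}$$
$$|\mathrm{cov}_X\{Z_T(t),Z_T(t')\}|\le C/|t-t'|.\tag{A6}$$

*Proof.* Regularity follows from the bound $O(nh)$ on the window counts.

Two quadratic regular forms have covariance $2\sigma^4\sum_{i\ne j}M_{ij}M'_{ij}$. For the forms considered here, each summand is $(n^2h)^{-1}$ times a bounded function of $(X_i,X_j)$ that, given $X_i$, is nonzero with probability $O(h)$. Bernstein's inequality, applied over $j$ and then over $i$, shows that the sum is uniformly within $o(1)$ of its expectation.

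Up to a uniformly small error supported on $|z_{ij}|\le2$, the symmetrized coefficient of $kh^{1/2}(yB-Z_T)$ is
$$\{(w_i+w_j)K(z_{ij})-(1-y)\bar w(U_i)\bar K(z_{ij})\}/f(U_i).$$
Integrating its square gives (A5).

A pair contributes to (A6) only if $X_j-X_i$ lies in two slabs of width $4h$ meeting at an angle of order $h|t-t'|$. Given $X_i$, this has probability at most $Ch/|t-t'|$. Since $nh/|t-t'|$ exceeds a positive power of $n$, the number of such pairs is $O(n^2h/|t-t'|)$ on an overwhelming event. This gives (A6). $\square$

*Proof of Theorem 1.* We construct a change of measure, with bounded second moment, under which the larger model usually wins. Passing to a subsequence, assume that $\lambda\to\lambda_0\in(0,\infty]$. Put
$$a_n=1+(nh^3)^{-1},\qquad \pi_n=1/a_n,\qquad b=(a_n/n)^{1/2}v.$$
Then $t=\rho v$, where $\rho=\{(nh^2)^{-1}+\lambda^{-2}\}^{1/2}\to1/\lambda_0$. We restrict $v$ to the expanding ball on which (A2) holds. There,
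$$\mathcal L_I(v):=\frac{L_I(\theta)-L_I(\theta^0)}{a_n}=(1-c)v^\top Wv+\zeta_I(v)+o(1)(1+|v|^2),$$
where
$$\zeta_I(v)=-2(\pi_n/n)^{1/2}v^\top\xi_I+(1-\pi_n)^{1/2}\rho^{-1}\{Z_I(\rho v)-Z_I(0)\}.$$
The derivatives of $\zeta_I$ of each positive order are regular forms. Let $Z_*$ and $\zeta_*$ be the versions of $Z_T$ and $\zeta_T$ for the whole sample.

We first choose a regular form $G$, symmetric in the observations, and, for each large $R$, a number $s$. Define
$$\mu(v)=\mathrm{cov}_X\{\zeta_*(v),G\},\qquad\Phi(v)=(1-c)\{v^\top Wv-s\mu(v)\},\qquad\Phi_\alpha=\min_{v\in V_\alpha}\Phi(v).$$
The choice will ensure that, for large $n$,
$$\Phi(v)\ge|v|^2/C-CR^2,\qquad\Phi_{\alpha_0}-\Phi_\alpha\ge R^2/C.\tag{A7}$$
Throughout this proof, $C$ does not depend on $R$.

*Case 1: $\lambda_0<\infty$.* Here $\pi_n\to0$. Take $s=R^2$ and $G=Z_*(t_1)$, where $t_1\in V_\alpha$ is fixed and sufficiently far from $V_{\alpha_0}$. The function $\mu$ is bounded. By (A5) and (A6), $|\mu|\le\lambda_0\tau^2/4$ on $V_{\alpha_0}$, while $\mu(t_1/\rho)\ge3\lambda_0\tau^2/4$. As $t_1/\rho$ is bounded, (A7) follows.

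*Case 2: $\lambda_0=\infty$.* The calculation in Lemma 3 gives
$$\Sigma:=\mathrm{var}_X\{\nabla\zeta_*(0)\}=\pi_n\Sigma_1+(1-\pi_n)\Sigma_2+o(1).$$
With $\check X$ an independent copy of $X$, and $\check U$ its index,
$$v^\top\Sigma_1v=4\sigma^2E[\mathrm{var}\{w(X)v^\top\nu(X)\mid U\}],$$
$$v^\top\Sigma_2v=2\sigma^4\int E\Big(\{v^\top(X-\check X)\}^2\int[\bar w(u)\bar K'-\{w(X)+w(\check X)\}K']^2\ \Big|\ U=\check U=u\Big)du.$$
Both are positive for $0\ne v\perp\theta^0$. For the first, every hyperplane $U=u$ that meets the support of $w$ also carries positive mass where $w=0$. A zero conditional variance would therefore force $v^\top Wv=0$. For the second, $K'$ vanishes outside $[-1,1]$ and $\bar K'$ does not.

Since $\dim V_\alpha>\dim V_{\alpha_0}$, there is a unit vector $v_1\in V_\alpha$ with $\Sigma v_1\perp V_{\alpha_0}$. Take $s=R$ and $G=v_1^\top\nabla\zeta_*(0)$. Then $|\mu(v)|\le C|v|$ and $\mu(v)=v^\top\Sigma v_1+O(\rho|v|^2)$, with $\rho\to0$. Thus $\Phi_{\alpha_0}=0$ eventually, and evaluating $\Phi$ at a small multiple of $Rv_1$ proves (A7).

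In either case,
$$\mathrm{cov}_X\{\zeta_I(v),G\}=(1-c)\mu(v)+o(1)|v|\qquad(I=S,T),\tag{A8}$$
uniformly on an overwhelming set of designs. To see this, differentiate in $v$ and replace the sums by their expectations, as in Lemma 3; in Case 2, treat each component of $\nabla\zeta_*(0)$ separately. By symmetry, the expectations depend on the split only through the total weight of the terms. That weight is $\{k+O(1)\}h^{-1/2}$ in each of $A_S$, $A_T$ and $B$, against $(n-1)h^{-1/2}$ for the whole sample. For each sum in $\xi_I$ it is $k$, against $n$. All these ratios tend to $1-c$.

Let $\widetilde{\mathrm{pr}}$ have density $\Lambda=e^{-sG}/E_Xe^{-sG}$ with respect to $\mathrm{pr}$. On the exceptional designs for the whole sample, set $G=\Phi_\alpha=\Phi_{\alpha_0}=0$. The observations remain exchangeable. By Lemma 2, $E\Lambda^2$ is bounded in $n$, so overwhelming events remain overwhelming.

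Lemma 2 also shows that, for any regular form $F$ and fixed $y$,
$$\tilde E_X\exp[y\{F+s\,\mathrm{cov}_X(F,G)\}]=\exp\{y^2\mathrm{var}_X(F)/2+o(1)\}.$$
Put $\zeta_I^\circ=\zeta_I+s\,\mathrm{cov}_X(\zeta_I,G)$. Each moment of each of its derivatives is eventually bounded by a constant free of $R$. Apply (A1) to the components of $\nabla\zeta_I^\circ$, and sum weighted moments of order greater than $2p$ over unit cubes. It follows that
$$\Xi=\max_I\sup_v|\nabla\zeta_I^\circ(v)|/(1+|v|)^{1/2}$$
eventually satisfies $\tilde E_X\Xi^4\le C$. As $\zeta_I^\circ(0)=0$, (A8) gives
$$|\mathcal L_I(v)-\Phi(v)|\le\Xi(1+|v|)^{3/2}+o(1)(1+|v|^2).\tag{A9}$$

Let $\hat v$ correspond to $\hat\theta_\alpha$. Since $\mathcal L_T(\hat v)\le0$, (A7) and (A9) imply that $|\hat v|\le C(R+\Xi^2)$. A minimizer of $\Phi$ on $V_\alpha$ has norm at most $CR$. Compare $\mathcal L_T$ at these two points and then use (A9) with $I=S$. This yields
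$$|\mathcal L_S(\hat v)-\Phi_\alpha|\le C\Xi(R+\Xi^2)^{3/2}+o(1)(R+\Xi^2)^2.$$
Averaging over splits,
$$\limsup_n\tilde E\,|k(\mathrm{CV}_\alpha-\mathrm{CV}^0)/a_n-\Phi_\alpha|\le CR^{3/2},$$
and the same holds for $\alpha_0$. For a sufficiently large fixed $R$, (A7) and Markov's inequality give $\widetilde{\mathrm{pr}}(\mathrm{CV}_\alpha<\mathrm{CV}_{\alpha_0})\ge1/2$ eventually. By the Cauchy–Schwarz inequality, the original probability is at least $1/(4E\Lambda^2)$. $\square$

**Lemma 4.** *Let $\lambda\to0$, $\alpha\supseteq\alpha_0$ and $q=d_\alpha-1\ge1$. For fixed $c_1>0$ and $y$ with $\tau_y>0$, put*
$$\mathcal M_y=\sup_{t\in V_\alpha,\ |t|\le n^{-1/9}/h}\{yB(t)-Z_T(t)-c_1\lambda|t|^2\},\qquad\mathcal N=\sup_{t\in V_\alpha,\ |t|\le\lambda^{-1/2}}\{-Z_T(t)\}.$$
*Uniformly over the designs in Lemma 3,*
$$E_X\{\mathcal M_y-\tau_y(q\ell)^{1/2}\}_+=o(\ell^{1/2}),\qquad E_X\{\tau(q\ell)^{1/2}-\mathcal N\}_+=o(\ell^{1/2}).$$

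*Proof.* Let $F=yB-Z_T$ and $s=(q\ell)^{1/2}/\tau_y$, noting that $\ell\le\log n$. The derivatives of $F$ have bounded moments of all orders. Apply (A1) to $e^{sF}$, then Hölder's inequality with exponent arbitrarily close to one, and then Lemma 2. Uniformly over unit cubes,
$$E_X\sup_{\mathcal C}e^{sF}\le\exp\{q\ell/2+o(\ell)\}.$$
Moreover,
$$\sum_{\mathcal C}\sup_{t\in\mathcal C}\exp(-sc_1\lambda|t|^2)\le C\lambda^{-q/2}.\tag{A10}$$
Hence $E_X\exp[s\{\mathcal M_y-\tau_y(q\ell)^{1/2}\}]\le e^{o(\ell)}$, and Jensen's inequality proves the first assertion.

For the second we use the standard truncated second-moment method. Take a grid of spacing $\ell^2$ in the ball defining $\mathcal N$. It has $N=\exp\{q\ell/2+o(\ell)\}$ points. Fix $\phi\in(0,1)$, now let $F=-Z_T/\tau$ and $s=(1-\phi)(q\ell)^{1/2}$, and put
$$\Lambda_t=\frac{e^{sF(t)}}{E_Xe^{sF(t)}},\qquad\Pi=\frac1N\sum_t\Lambda_t\,1\{|F(t)-s|\le\phi s\}.$$
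Under the density $\Lambda_t$, Lemma 2 shows that $F(t)-s\,\mathrm{var}_X\{F(t)\}$ is asymptotically standard normal, uniformly in $t$. Thus $E_X\Pi\to1$. For distinct grid points, (A6) gives
$$E_X(\Lambda_t\Lambda_{t'})=\exp[s^2\mathrm{cov}_X\{F(t),F(t')\}+o(1)]=1+o(1).$$
The diagonal terms contribute at most $N^{-1}\exp\{(1/2+\phi)s^2+o(\ell)\}$ to $E_X\Pi^2$. This tends to zero because $(1+2\phi)(1-\phi)^2<1$.

Therefore $\Pi\to1$ in probability, so $\mathcal N\ge(1-\phi)^2\tau(q\ell)^{1/2}$ with probability tending to one. Since $\phi$ is arbitrary and $\mathcal N\ge-Z_T(0)$, the second assertion follows. $\square$

*Proof of Theorem 2.* If $\alpha\not\supseteq\alpha_0$, Lemma 1 gives $\mathrm{CV}_\alpha-\mathrm{CV}^0\to\min_{\Theta_\alpha}D>0$. If $\alpha=\alpha_0$ and $d_\alpha=1$, then $\mathrm{CV}_\alpha=\mathrm{CV}^0$. It remains to consider $\alpha\supseteq\alpha_0$ with $q=d_\alpha-1\ge1$.

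Since $\xi_I=\tilde O(n^{1/2})$, we have $h^{1/2}b^\top\xi_I=\tilde O(h^{1/4})\lambda^{1/2}|t|$. Thus (A2) becomes
$$h^{1/2}\{L_I(\theta)-L_I(\theta^0)\}=(k/n)\lambda t^\top Wt+Z_I(t)-Z_I(0)+o(1)(1+\lambda|t|^2).\tag{A11}$$
Let $\hat t$ correspond to $\hat\theta_\alpha$, and compare it with the point attaining $\mathcal N$. For some $c_1>0$,
$$Z_T(\hat t)+2c_1\lambda|\hat t|^2\le C-\mathcal N.\tag{A12}$$
It follows that $yB(\hat t)+c_1\lambda|\hat t|^2\le\mathcal M_y-\mathcal N+C$. For small fixed $y$, with expectations restricted to an overwhelming event, Lemma 4 now gives
$$E\{yB(\hat t)+c_1\lambda|\hat t|^2-(\tau_y-\tau)(q\ell)^{1/2}\}_+=o(\ell^{1/2}).$$
First take $y=0$. Then divide by $|y|$ and let $y$ tend to zero from each side, using $(\tau_y-\tau)/y\to\gamma/\tau$. We obtain
$$E(\lambda|\hat t|^2)=o(\ell^{1/2}),\qquad E|B(\hat t)-(\gamma/\tau)(q\ell)^{1/2}|=o(\ell^{1/2}).\tag{A13}$$

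Next write
$$A_S(t)=\sum_{i\in S}\beta_i(t)\varepsilon_i,\qquad\beta_i(t)=\frac{w_i}{mh^{1/2}f(U_i)}\sum_{j\in T}K(z_{ij})\varepsilon_j.$$
Each window contains $O(mh)$ test points and $O(nh)$ training points. Hence $\sum_i\beta_i(t)^2$ is a nonnegative quadratic form with trace $O(n/m)$ and operator norm $O(hn/m)$. By the Hanson–Wright inequality it is $O(n/m)$, uniformly in $t$, on an overwhelming event determined by the design and the training errors.

These variables also determine $\hat t$. Conditioning on them gives $E\{A_S(\hat t)^2+A_S(0)^2\}=O(n/m)=o(\ell)$, while $EB(0)^2=O(1)$. Substitution in (A11) with $I=S$ yields
$$E\big|h^{1/2}\{L_S(\hat\theta_\alpha)-L_S(\theta^0)\}-(\gamma/\tau)(q\ell)^{1/2}\big|=o(\ell^{1/2}).$$
Averaging over splits proves (5). Consistency follows because the limit in (5) increases strictly with $d_\alpha$, $\ell^{1/2}/(kh^{1/2})\to0$, and there are finitely many models. $\square$

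*Proof of Theorem 3.* For (i), relations (A11)–(A13) still hold. Therefore, for a constant $C_1>0$,
$$kh^{1/2}(\mathrm{CV}_\alpha-\mathrm{CV}_{\alpha_0})=\{C_1+o_p(1)\}\ell^{1/2}-2\{A_S(\hat t_\alpha)-A_S(\hat t_{\alpha_0})\}.\tag{A14}$$
Restrict the supremum defining $\mathcal M_0$ to points within any fixed distance of $V_{\alpha_0}$. The bound (A10) then improves to $C\lambda^{-(q-1)/2}$. Hence the restricted supremum is at most $\{1-1/(4q)\}\tau(q\ell)^{1/2}$ with probability tending to one. In view of (A12) and Lemma 4, $|\hat t_\alpha-\hat t_{\alpha_0}|\to\infty$ in probability.

The Hanson–Wright inequality and the slab count in Lemma 3 give, uniformly,
$$\sum_{i\in S}\{\beta_i(t)-\beta_i(t')\}^2=\frac km\Big[2\sigma^2E\Big\{\frac{w(X)^2}{f(U)}\Big\}\int K^2+O(|t-t'|^{-1})+o(1)\Big].$$
Also $\beta_i(t)=\tilde O(n^{-1/2})$. Given the design and the training errors, Lyapunov's theorem shows that the last term of (A14) is asymptotically normal, with mean zero and variance of exact order $n/m\asymp\ell$. Thus (A14) is negative with probability bounded away from zero.

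For (ii), take $k=n$. By (A11) and Lemma 4, every $\alpha\supseteq\alpha_0$ satisfies
$$(h/\ell)^{1/2}\Big\{\min_{\Theta_\alpha}L_T-L_T(\theta^0)\Big\}\to-\tau(d_\alpha-1)^{1/2}$$
in probability. The limit is smallest for the full model, and Lemma 1 excludes the remaining models. $\square$
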